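# SHARP RATES FOR PROBLEM-INDEPENDENT LINEAR EXTRAPOLATION OF A FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos's infeasible interior-point method for linear optimization takes one full Newton step per iteration, never recenters, and converges with the same linear rate $1-\theta$ on every problem. We ask how accurate a linear combination of its first $k$ iterates can be, as $k\to\infty$, if the weights do not depend on the problem data. We assume that $\theta\le 1/(8n)$ and that the starting point dominates an optimal solution. For rational $\theta$ the best error that can be guaranteed is $\exp\big(-(\tfrac23+o(1))\sqrt{2\log\theta\,\log(1-\theta)}\;k^{3/2}\big)$. If $\log\theta/\log(1-\theta)$ is half an odd integer, it is $(1-\theta)^{(1/6+o(1))k^2}$. If this ratio is not an integer and the primal-dual solution is unique, it is $(1-\theta)^{(1/4+o(1))k^2}$. These rates are attained by positive, well-centered points. The matching lower bounds hold already for problems with one equality constraint.

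**Keywords:** linear optimization, interior-point method, infeasible method, full Newton step, Richardson extrapolation, lower bound

**1. Introduction.** An infeasible interior-point method (IIPM) starts from a positive point that need not satisfy the linear constraints, and reduces the residuals together with the duality gap. The simplest IIPMs use full Newton steps and a fixed barrier update $\theta$. The first of these, due to Roos [11], followed each feasibility step by up to three centering steps. In [12] Roos showed that for $\theta=1/(8n)$ the centering steps can be omitted. The fixed update has a price: the method needs a number of iterations of order $n\log(1/\varepsilon)$ on every problem, however easy.

Without centering steps, all iterations apply one and the same rational map, with no tests and no step sizes. This suggests that the sequence of iterates contains more information than its last member. We ask how much of it can be extracted by a linear combination whose weights are fixed before the problem is known. Put
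$$\rho:=1-\theta,\qquad \alpha:=\log\theta/\log\rho .$$
We show that the best error after $k$ iterations is $\rho^{(1+o(1))E(k)}$ as $k\to\infty$, in each of the following cases.

| Case | Barrier update | Problems | $E(k)$ |
|---|---|---|---|
| I | $\theta$ rational | all | $\frac23\sqrt{2\alpha}\,k^{3/2}$ |
| II | $\alpha-\frac12$ an integer | all | $k^2/6$ |
| III | $\alpha$ not an integer | unique primal-dual solution | $k^2/4$ |

So $k$ iterations of the unchanged method are eventually worth about $E(k)$ iterations, and the order of $E(k)$ depends on the arithmetic nature of $\theta$.

The closest earlier idea is that of Fiacco and McCormick [7], who extrapolated exact minimizers of a barrier function. The iterates of [12] are in general not on the central path, and we shall see that powers of the barrier parameter do not suffice to describe them. Our weights are Richardson weights. For their classical theory, including superlinear convergence for sequences with a known asymptotic expansion, see [9, 14]. Weights computed from the iterates, as in [6], are a different matter. The splitting into large and small variables in Section 3.1 is standard in convergence proofs for interior-point iterates [3, 4]. We also use the normal form argument of Poincaré and Koenigs (see [1]), and the idea that the eigenvalues of a composition operator are products of eigenvalues of a Jacobian [2, 13]. Methods with adaptive steps can converge quadratically or faster [10, 15], and can be terminated finitely [16]. We do not compete with those rates: our question is about a method that never adapts, and we know of no earlier upper or lower bounds for it.

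Two lemmas carry the paper. Lemma 3.3 says that, after rescaling, the eigenvalues of the iteration at its limit belong to $\{1-\theta,\theta,0\}$, whatever the problem. This makes problem-independent weights possible. Lemma A.1 shows that essentially all products of these eigenvalues do occur in an explicit family of problems.

We deal with the pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A$ has full row rank and $n\ge2$ columns. Throughout, $0<\theta\le1/(8n)$ and, as in [12, Theorem 3.7], $\|x^*+s^*\|_\infty\le\zeta$ for some optimal solution. Operations on vectors are componentwise, and $e$ is the all-one vector.

Section 2 recalls the method and defines the weights. Section 3 proves the upper bounds, including a nonasymptotic one for problems with a unique solution. Section 4 proves the lower bounds, using two lemmas from Appendix A. Section 5 has concluding remarks.

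**2. Full-Newton step IIPM with extrapolation.** An *$\varepsilon$-solution* is a triple $z=(x,y,s)$ with $x,s\ge0$ whose two residual norms and gap $x^Ts$ are at most $\varepsilon$.

**2.1. The iterates.** Let $z^0=\zeta(e,0,e)$, with residuals $r_b^0$ and $r_c^0$. The perturbed problems have the linear constraints
$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0. \tag{2.1}$$
Put $\nu_k=\rho^k$ and $\mu_k=\nu_k\zeta^2$. The iterate $z^{k+1}$ is the solution of (2.1), with $\nu=\nu_{k+1}$, and
$$s^kx+x^ks=\mu_ke+x^ks^k. \tag{2.2}$$
Proximity is measured by $\delta(x,s;\mu)=\frac12\|v-v^{-1}\|$, where $v=\sqrt{xs/\mu}$.

LEMMA 2.1. *All $x^k$ and $s^k$ are positive, $\delta(x^k,s^k;\mu_k)\le\frac3{20}$, and $\|x^{k+1}s^{k+1}/\mu_k-e\|\le\frac14$.*

*Proof.* Sections 3.1–3.4 and Lemma A.1 of [12] give the following. Let the current iterate have proximity $\delta$, and let $\omega<1$ satisfy $2\omega\ge Q^2+(Q+2\delta)^2$, where
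$$Q=2\theta\big(n+\delta^2+\delta\sqrt{n+\delta^2}\big)\big(\delta+\sqrt{1+\delta^2}\big).$$
Then the next iterate is positive, $\|x^+s^+/\mu-e\|\le\omega$, and
$$4(\delta^+)^2\le(n-1)\xi(0)+\max\xi(\pm\omega),\qquad \xi(t)=\frac{(\theta+t)^2}{\rho(1+t)}.$$
If $\delta\le\frac3{20}$ then $Q\le0.325$, so we may take $\omega=\frac14$. Then $4(\delta^+)^2\le\frac1{240}+\frac1{12}<4(\frac3{20})^2$, and the lemma follows by induction. $\square$

**2.2. The weights.** In Cases I and II let $\Gamma$ be the set of nonzero numbers $i+j\alpha$ with integers $i,j\ge0$, each value taken once. In Case III let $\Gamma=\{1,2,\dots\}$. Put $\ell_i=1+|\Gamma\cap[i,i+1)|$. Given $k$, let $m\ge0$ be maximal with $\ell_1+\dots+\ell_m\le k-\sqrt k$, and put $E_k=\sum_{i\le m}i\ell_i$. Define
$$\sum_{l=0}^kw_{kl}\lambda^l:=\lambda^{k'}\prod_{\gamma\in\Gamma,\ \gamma<m+1}\frac{\lambda-\rho^\gamma}{1-\rho^\gamma},\qquad \hat z^k:=\sum_{l=0}^kw_{kl}z^l, \tag{2.3}$$
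where $k'$ makes the degree equal to $k$.

In Case I the number $\alpha$ is irrational. Indeed, $\theta^j=\rho^i$ with positive integers $i,j$ would give $i=j$, by comparing denominators, and hence $\theta=\frac12$. Thus $\ell_i=i/\alpha+O(1)$ and $m\sim\sqrt{2\alpha k}$. In Case II we have $\ell_i=3$ for $i>\alpha$, and in Case III we have $\ell_i=2$. In each case it follows that $E_k\sim E(k)$.

To restore positivity we add a small multiple of the last iterate:
$$\tilde z^k:=(1-\pi_k)\hat z^k+\pi_kz^k,\qquad \pi_k:=\min\big(1,\rho^{E_k-k^{5/4}}\big). \tag{2.4}$$

**2.3. The algorithm.** The algorithm is shown in Figure 2.1. It leaves the iterates of [12] unchanged and solves no further linear systems, so the worst-case bound of that method is retained.

> **Input:** accuracy $\varepsilon>0$; update parameter $\theta$; bound $\zeta$.
> **begin**
> &emsp;$k:=0$; $z^0:=\tilde z^0:=\zeta(e,0,e)$;
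> &emsp;**while** neither $z^k$ nor $\tilde z^k$ is an $\varepsilon$-solution **do**
> &emsp;&emsp;compute $z^{k+1}$ from (2.1) and (2.2); $k:=k+1$;
> &emsp;&emsp;compute $\tilde z^k$ from (2.3) and (2.4);
> **end**

FIG. 2.1. *The method with extrapolated output.*

**3. Analysis of the algorithm.** Dividing $b$ and $c$ by $\zeta$ divides all iterates by $\zeta$. In the proofs we therefore take $\zeta=1$.

**3.1. Large and small variables.** Let $(B,N)$ be the optimal partition, let $z^*$ be a strictly complementary solution, and put $p^*=x^*+s^*>0$. Define
$$(p_i,u_i):=(x_i,s_i/\nu)\ \ (i\in B),\qquad (p_i,u_i):=(s_i,x_i/\nu)\ \ (i\in N).$$
Then (2.2) becomes
$$u(p^+-p)+\rho\,p\,u^+=e, \tag{3.1}$$
and Lemma 2.1 gives $\|\rho p^ku^k-e\|\le\frac14$ for $k\ge1$.

LEMMA 3.1. *There are a subspace $K$ with orthogonal projector $\Pi$, and an affine map $u\mapsto Mu+d$ into $K^\perp$, such that for $\nu>0$ the system (2.1) holds for some $y$ if and only if*
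$$(I-\Pi)(p-p^*)=\nu(Mu+d),\qquad u-e\in K^\perp. \tag{3.2}$$
*The primal-dual solution is unique if and only if $K=\{0\}$.*

*Proof.* Eliminating $y$ leaves $n$ independent equations $R(p-p^*)+\nu Su=\nu r$. Row operations bring them into the form
$$R_1(p-p^*)+\nu S_1u=\nu r_1,\qquad S_2u=r_2,$$
where $R_1$ and $S_2$ have full row rank. Let $K=\ker R_1$.

Any two solutions of $Rp+Su=0$ satisfy $p^Tu'+u^Tp'=0$, because $\ker A$ is orthogonal to the row space of $A$. Every $u\in\ker S_2$ extends to such a solution, and $(p',0)$ is one for each $p'\in K$. Hence $\ker S_2\subseteq K^\perp$, and counting dimensions gives equality. As $u^0=e$, this proves (3.2). The optimal set consists of the points with $x_N=0$, $s_B=0$ and $0\le p\in p^*+K$, which gives the last claim. $\square$

LEMMA 3.2. *The sequence $(p^k,u^k)$ converges to a positive pair $(\bar p,\bar u)$ with $\rho\bar p\bar u=e$.*

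*Proof.* The vectors $x-(1-\nu)x^*-\nu e$ and $s-(1-\nu)s^*-\nu e$ are orthogonal. After division by $\nu$ this reads
$$(1-\nu)\,u^Tp^*+e^T(x+s)=(1-\nu)\,e^Tp^*+\nu n+p^Tu. \tag{3.3}$$
Since $p^Tu\le4n/3$, both $p^k$ and $u^k$ are bounded. Since $\rho p^ku^k\ge\frac34e$, they are also bounded away from zero.

Let $(p,u,p^+,u^+)$ be an accumulation point of $(p^k,u^k,p^{k+1},u^{k+1})$. By (3.2), $p^+-p\in K$ and $u^+-u\in K^\perp$. Put $v=\sqrt{\rho pu}$ and $\omega=\|v^2-e\|\le\frac14$. The vectors $d_1=u(p^+-p)/v$ and $d_2=\rho p(u^+-u)/v$ are orthogonal, and (3.1) gives
$$d_1+d_2=(e-v^2)/v,\qquad \rho p^+u^+-e=-\theta vd_1+\rho d_1d_2 .$$
Consequently
$$\|\rho p^+u^+-e\|\le\theta\sqrt{5/3}\,\omega+\tfrac23\omega^2\le\omega/4 .$$
So $\limsup\|\rho p^ku^k-e\|$ is at most a quarter of itself, and therefore zero. Any two accumulation points now satisfy
$$0=(p-p')^T(u-u')=-\sum_i\frac{(p_i-p_i')^2}{\rho p_ip_i'},$$
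so they coincide. $\square$

In particular, $z^k$ converges to a strictly complementary solution $\bar z$.

**3.2. The spectrum of an iteration.** Put $a=\Pi(p-\bar p)\in K$ and $h=u-\bar u\in K^\perp$, so that $p=\bar p+a+\nu(Mu+d)$. The components of $z-\bar z$ are polynomials in $(\nu,a,h)$ that vanish at the origin.

LEMMA 3.3. *Near the origin an iteration is a holomorphic map $G$ of $(\nu,a,h)$, with $G(0)=0$. Its Jacobian at $0$ is diagonalizable. The eigenvalues are $\rho$, $\theta$ and $0$, with multiplicities $1$, $\dim K$ and $n-\dim K$.*

*Proof.* We have $\nu^+=\rho\nu$, and (3.1) is a linear system for $(a^+,h^+)$. At the origin its matrix is $(a,h)\mapsto\bar ua+\rho\bar ph$, which is nonsingular because $a^Th=0$. So $G$ is holomorphic, and $G(0)=0$ by Lemma 3.2. For $\nu=0$ the linearization of (3.1) is
$$\bar u(a^+-\theta a)+\rho\bar p\,h^+=0,$$
whence $a^+=\theta a$ and $h^+=0$. As $\rho\notin\{\theta,0\}$, the lemma follows. $\square$

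Thus, in the limit, a step removes only the fraction $\rho$ of a deviation along the optimal face, and no centering step removes the remainder. From now on we write $\mathcal Cf=f\circ G$.

LEMMA 3.4. *Let $\alpha$ not be an integer, and let $G$ be any map with the properties in Lemma 3.3 and first component $\rho\nu$. After a holomorphic change of the coordinates $a$ and $h$,*
$$G(\nu,a,h)=(\rho\nu,\ \theta a,\ g(\nu,a,h)), \tag{3.4}$$
*where $g$ has no terms of degree less than two. The new coordinates $a$ are determined by their linear parts. Holomorphic dependence on parameters is preserved.*

*Proof.* First make the Jacobian diagonal. Up to terms of higher degree, $\mathcal C$ multiplies a monomial of degree at least two by $0$ or by $\rho^{i+j\alpha}$ with $i+j\ge2$. This factor is never $\theta$. So a solution of $\mathcal Cf=\theta f$ is determined by its linear part.

For the same reason we can find, degree by degree, a polynomial $\varphi$ with linear part $a_i$ such that $\varphi_1=\mathcal C\varphi-\theta\varphi$ vanishes to an order greater than $\alpha$. On a small polydisc $G$ contracts by a factor arbitrarily close to $\rho$. Hence $\varphi+\sum_{l\ge0}\theta^{-l-1}\mathcal C^l\varphi_1$ converges uniformly, also with respect to parameters. Its sum solves $\mathcal Cf=\theta f$, and we take it as the new $a_i$. $\square$

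**3.3. Upper bound for the extrapolation error.**

LEMMA 3.5. *In each of the Cases I–III, $\|\hat z^k-\bar z\|=O(2^k\rho^{E_k})$.*

*Proof.* We use the coordinates of (3.4). For a power series $f$, let $\|f\|$ be the sum of the absolute values of its terms when all variables equal $r$. This norm is submultiplicative. Take $r$ so small that the components of $z-\bar z$ have finite norm and those of $g$ have norm at most $\rho r$.

Give $\nu$ and each $h_i$ weight $1$, and each $a_i$ weight $\alpha$. Let $J_i$ consist of the series all of whose monomials have weight at least $i$. By (3.4), $\mathcal C$ maps $J_i$ into itself with norm at most $\rho^i$. Consider the polynomial
$$q_i(\lambda)=\lambda\prod_{\gamma\in\Gamma\cap[i,i+1)}(\lambda-\rho^\gamma),$$
of degree $\ell_i$. A nonconstant monomial that does not contain $h$ has a weight $\gamma\in\Gamma$, and is an eigenfunction of $\mathcal C$ with eigenvalue $\rho^\gamma$. If a monomial contains $h$, then $\mathcal C$ raises its weight by at least one. Hence $q_i(\mathcal C)$ maps $J_i$ into $J_{i+1}$, with norm at most $(2\rho^i)^{\ell_i}$.

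A component $f$ of $z-\bar z$ lies in $J_1$, so
$$\|q_m(\mathcal C)\cdots q_1(\mathcal C)f\|\le2^k\rho^{E_k}\|f\|.$$
The corresponding component of $\hat z^k-\bar z$ is the value of this function at iterate number $k-\sum_{i\le m}\ell_i$, divided by $\prod_{\gamma<m+1}(1-\rho^\gamma)$. That iterate number is at least $\sqrt k$, so for large $k$ the iterate lies in the polydisc of radius $r$. Since $\prod_{\gamma\in\Gamma}(1-\rho^\gamma)>0$, the lemma follows. $\square$

**3.4. Complexity analysis.** Put $\tilde\nu_k=\pi_k\nu_k$. For large $k$ the polynomial in (2.3) equals $1$ at $1$ and vanishes at $\rho$. So $\hat z^k$ has zero residuals, and $\tilde z^k$ satisfies (2.1) with $\nu=\tilde\nu_k$. By Lemma 3.5, $\hat z^k-\bar z=o(\tilde\nu_k)$. Hence the variables $(p,u)$ of $\tilde z^k$, formed with $\nu=\tilde\nu_k$, tend to $(\bar p,\bar u)$, and its proximity tends to $\frac12\theta\sqrt{n/\rho}<\frac3{20}$. We have proved the following.

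THEOREM 3.6. *Fix $\theta$ and a problem as in one of the Cases I–III. For all large $k$ the point $\tilde z^k$ has $\tilde x^k,\tilde s^k>0$, satisfies (2.1) with*
$$\nu=\tilde\nu_k=\rho^{(1+o(1))E(k)},$$
*and has $\delta(\tilde x^k,\tilde s^k;\tilde\nu_k\zeta^2)\le\frac3{20}$. Moreover, $\|\tilde z^k-\bar z\|\le\rho^{(1+o(1))E(k)}$.*

For $\theta=1/(8n)$ and a fixed problem, the algorithm therefore stops after at most
$$(1+o(1))\left(\frac{9n\log^2(1/\varepsilon)}{\log 8n}\right)^{1/3}$$
iterations as $\varepsilon\to0$. Between $\theta=1/(9n)$ and $\theta=1/(8n)$ the number $\alpha$ varies by more than one. So this interval contains a $\theta$ of Case II, for which the bound is $(1+o(1))\sqrt{54n\log(1/\varepsilon)}$.

If the solution is unique, we can also say when the gain sets in. In that case $M$ is the skew-symmetric matrix with off-diagonal blocks $-A_B^{-1}A_N$ and $(A_B^{-1}A_N)^T$. Put
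$$\kappa:=(1+2\|M\|_\infty)\,\zeta^2/\min(x^*+s^*)^2 .$$

THEOREM 3.7. *Let the primal-dual solution be unique, $\theta=1/(8n)$ and $0<\varepsilon\le\zeta$. Let*
$$m=\Big\lceil16n+\sqrt{8n\log(\zeta/\varepsilon)}\Big\rceil,\qquad k\ge8n\log(100n\kappa)+2m .$$
*Combining the iterates with the coefficients of $\lambda^{k-m}\prod_{i=1}^m(\lambda-\rho^i)/(1-\rho^i)$ gives a pair $(x,s)$ with $\|(x-x^*;s-s^*)\|_\infty\le\varepsilon$.*

*Proof.* The starting point shows that $d=e-p^*-Me$. Replace $p$ by $p/p^*$ and $u$ by $p^*u$. This preserves (3.1), and (3.2) gives
$$\|p-e\|_\infty\le\kappa|\nu|\max(1,\|u\|_\infty).$$
Put $h=\rho u-e$, and let $\Omega$ be the complex polydisc $|\nu|\le1/(100n\kappa)$, $\|h\|_\infty\le1$. On $\Omega$ the components of $(x-x^*;s-s^*)$ have modulus at most one.

Iterate number $k-2m$ has $\nu\le1/(100n\kappa)$. By (3.3) it has $\|u\|_\infty\le3n$, so $\|p-e\|_\infty\le0.03$. Together with $\|\rho pu-e\|\le\frac14$, this shows that it lies in $\Omega$.

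Write (3.1) as $h^+=-u(p^+-p)-\rho(p-e)u^+$. For $(\nu,h)\in\Omega$ the right-hand side is affine in $h^+$ and maps the unit ball into the ball of radius $27/200$. So it is a contraction, $G$ is holomorphic on $\Omega$, and $G(\Omega)\subseteq\rho\Omega$. The Jacobian $J$ at $0$ satisfies $J^2=\rho J$.

If $f$ vanishes to order $i$, it follows that $\mathcal C(\mathcal C-\rho^i)f$ vanishes to order $i+1$. By the Schwarz lemma its supremum on $\Omega$ is at most $2\rho^{2i}\sup_\Omega|f|$. Since
$$-\sum_{i\ge1}\log(1-\rho^i)=\sum_{l\ge1}\frac1{l(\rho^{-l}-1)}\le\frac2\theta,$$
the error is at most $2^m\rho^{m^2}\exp(2/\theta)\le\exp(m+2/\theta-\theta m^2)\le\varepsilon$. $\square$

**4. Lower bounds.** We now show that no weights do better than those of Section 2.2. The numbers $n$ and $\theta$ are fixed. The letter $C$ denotes constants independent of $k$ and of all indices, and $\lesssim$ denotes inequality up to a factor $C^k$.

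**4.1. The test problems.** For $t,\beta\ge0$ and $\chi\in\{0,1\}$ consider
$$\min\{\chi x_2+x_3+\dots+x_n:\ (1+t+\beta)x_1-\beta x_2=1,\ x\ge0\}. \tag{4.1}$$
We may take $\zeta=1$. Every optimal solution has $s_1=0$, and for $\chi=1$ the solution is unique. Put $p_l=(1+t+\beta)x_1^l$ and $\sigma_l=s_1^l/(1+t+\beta)$. Then (2.1) and (2.2) give
$$p_l=1+t\rho^l+\beta x_2^l,\qquad p_l\sigma_{l+1}+(p_{l+1}-p_l)\sigma_l=\rho^l,\qquad\sigma_0=1/p_0. \tag{4.2}$$
Introduce $T=t\nu$, $X=\beta x_2$, $Y=\beta\nu^\chi$ and $U=\sigma/\nu$, and let $V=s_2/\nu^{1-\chi}=1+Y(1/p_0-U)$. An iteration is given by $T^+=\rho T$, $Y^+=\rho^\chi Y$ and
$$\begin{aligned}U(X^+-X-\theta T)+\rho(1+T+X)U^+&=1,\\ V(X^+-X)+\rho^{1-\chi}XV^+&=Y.\end{aligned}\tag{4.3}$$
For $\chi=0$ we regard $Y=\beta$ as a parameter.

If $t=\beta=0$, the first step reaches the fixed point $T=X=Y=0$, $U=1/\rho$. The Jacobian there is triangular, with spectral radius $\rho$. So a small ball around this point, in a suitable norm, is invariant for all small complex $t$ and $\beta$. Hence the $\sigma_l$ are holomorphic and uniformly bounded on a bidisc $|t|,|\beta|\le2r$.

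Fix $\eta>0$. Suppose that there are real weights $w_{kl}$ with the following property:

(∗) *For each problem (4.1), with $\chi=1$ in Case III, the distance from $\sum_{l\le k} w_{kl}z^l$ to the optimal set is at most $\rho^{(1+2\eta)E(k)}$ for all large $k$.*

For $t=\beta=0$ we have $x_1^l=x_1^*=1$, so $\sum_lw_{kl}\to1$. We drop the index $k$ from the weights and scale them down so that $\sum_l|w_l|=\frac12$. For each admitted $\chi$, the functions $F_k=\sum_lw_l\sigma_l$ are then uniformly bounded on the bidisc. At each point of $[0,r]^2$ they eventually satisfy $|F_k|\le\rho^{(1+2\eta)E(k)}$. With $\varepsilon_k=\rho^{(1+\eta)E(k)}$, we shall derive
$$\sum_l|w_l|\lesssim\varepsilon_k\,\rho^{-E(k)}. \tag{4.4}$$
This is a contradiction, because $E(k)/k\to\infty$.

LEMMA 4.1. *For large $k$, the Taylor coefficients of $F_k$ of degree at most $k+1$ have modulus at most $\varepsilon_k$.*

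*Proof.* A Taylor polynomial $P_k$ of degree $D=O(E(k))$, with $D>k$, approximates $F_k$ on $[0,r]^2$ within $\rho^{(1+2\eta)E(k)}$. For any $\omega\in(0,1)$ and all large $k$, we thus have $|P_k|\le2\rho^{(1+2\eta)E(k)}$ outside a fraction $\omega^4$ of the square.

By the Remez inequality of Brudnyi and Ganzburg [5], a polynomial of degree $D$ that is bounded by $1$ outside such a fraction is bounded by $((1+\omega)/(1-\omega))^D$ on the whole square. For small $\omega$ this gives $|P_k|\le2\rho^{(1+3\eta/2)E(k)}$ there. By Markov's inequality each partial derivative increases the maximum by a factor of at most $2D^2/r$. Since $k\log k=o(E(k))$, the lemma follows. $\square$

**4.2. Upper bound for the early weights.**

LEMMA 4.2. *One has $|w_l|\lesssim\varepsilon_k\rho^{-l^2/2}$ for $0\le l\le k$.*

*Proof.* Take $\chi=1$, and let $\partial=\rho\,\partial_\beta-\partial_t$, evaluated at $\beta=0$. There $x_2^l=\rho^{l-1}$ for $l\ge1$. So $\partial p_0=-\theta$, whereas $\partial p_l=0$ for $l\ge1$. From (4.2) we obtain
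$$\partial\sigma_l=2\theta^{l+1}\rho^{l(l-1)/2}\,t^l\varphi_l(t),\qquad \varphi_l(t)=(1+t)^{-2}\prod_{0\le i<l}(1+t\rho^i)^{-1},$$
with the factor $2$ omitted for $l=0$. The $\varphi_l$ are uniformly bounded for $|t|\le\frac12$, and $\varphi_l(0)=1$. Hence the coefficients of $1,t,\dots,t^k$ in $\partial F_k$ form a triangular system in the numbers $w_l\theta^{l+1}\rho^{l(l-1)/2}$. Its diagonal entries are $1$ or $2$, and its $(i,l)$ entry is $O(2^{i-l})$. Forward substitution and Lemma 4.1 give the result. $\square$

For the other weights we choose $m<k$ and write $\sum_{l>m}w_l\lambda^l=\lambda^{m+1}R(\lambda)$. Let $\Gamma'$ be a set of at least $k-m$ and at most $O(k)$ positive exponents. Lagrange interpolation gives
$$\sum_{l>m}|w_l|\lesssim\max_{\gamma\in\Gamma'}\frac{|R(\rho^\gamma)|}{\prod_{\gamma'\in\Gamma'\setminus\{\gamma\}}|\rho^\gamma-\rho^{\gamma'}|}. \tag{4.5}$$
Whenever $|\gamma-\gamma'|\ge\frac12$, we have $|\rho^\gamma-\rho^{\gamma'}|\ge(1-\sqrt\rho)\rho^{\gamma'}$.

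To bound $R$ we use $\lambda_{ij}=\rho^i\theta^j$ and the numbers $U_{ij}$ defined by
$$U_{00}=1/\rho,\qquad \rho\lambda_{ij}U_{ij}=(1-\lambda_{ij}/\theta)(\theta U_{i-1,j}+\rho U_{i,j-1})\quad(i+j\ge1), \tag{4.6}$$
where terms with a negative index are zero. Lemma A.1 compares them with
$$L_{ij}:=\rho^{-i(i-1)/2}\,\theta^{-ij-j(j-1)/2}.$$

**4.3. Cases II and III.** Let $\sigma_{l,i}$ be the coefficient of $t^i$ in $\sigma_l$ at $\beta=0$. By (4.2), $\sigma_{0,i}=(-1)^i$, $\sigma_{l+1,0}=\rho^l$, and
$$\sigma_{l+1,i}=\rho^l(\theta\sigma_{l,i-1}-\sigma_{l+1,i-1})\qquad(i\ge1).$$
Put $\psi(l,i)=\sum_{j=1}^i\max(l-j,0)$, so that $\psi(l+1,i)=l+\psi(l,i-1)$. Induction on $i$ yields
$$|\sigma_{l,i}|\le2^i\rho^{\psi(l,i)}\quad\text{for all }l,\qquad \sigma_{l,i}=U_{i0}\,\rho^{(i+1)l}\quad\text{for }l>i.$$

Let $i\le m$, and consider the coefficient of $t^i$ in $F_k$. By Lemma 4.2, the terms with $l\le m$ contribute $\lesssim\varepsilon_k\rho^{-(m-i)^2/2}$. The other terms add up to $U_{i0}\,\rho^{(i+1)(m+1)}R(\rho^{i+1})$. Lemmas 4.1 and A.1(i) therefore give
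$$|R(\rho^{i+1})|\lesssim\varepsilon_k\,\rho^{\,i^2/2-im-(m-i)^2/2}=\varepsilon_k\rho^{-m^2/2}. \tag{4.7}$$
In Case III take $m=\lceil k/2\rceil$ and $\Gamma'=\{1,\dots,m+1\}$. Then (4.5) and Lemma 4.2 give $\sum|w_l|\lesssim\varepsilon_k\rho^{-m^2}$, which is (4.4).

In Case II we also use $\chi=0$. At $\beta=0$ we then have $x_2^l=(1-\theta^{l+1})/\rho$, and so $(\rho\partial_\beta+t\partial_t)p_l=p_l-\theta^{l+1}$. Let $\tau_{l,i}$ be the coefficient of $t^i$ in $-\theta^{-1}(\rho\partial_\beta+t\partial_t+1)\sigma_l$ at $\beta=0$. Differentiation of (4.2) gives
$$\tau_{l+1,i}=\rho^l(\theta\tau_{l,i-1}-\tau_{l+1,i-1})+\theta^l(\rho\sigma_{l,i}-\sigma_{l+1,i}).$$
Using $\psi(l,i)\ge\psi(l+1,i)-i$, we find by induction that
$$|\tau_{l,i}|\le C^{i+1}\rho^{\psi(l,i)}\quad\text{for all }l,\qquad\tau_{l,i}=U_{i1}(\rho^{i+1}\theta)^l\quad\text{for }l>i+1.$$
So the bound in (4.7) also holds for $R(\rho^{i+1+\alpha})$ when $i_0\le i<m$, with $i_0$ from Lemma A.1(i). Take $m=\lceil(k+i_0)/3\rceil$. Together we have at least $k-m$ exponents. They are at least $\frac12$ apart, and their sum is $m^2+O(k)$. Hence $\sum|w_l|\lesssim\varepsilon_k\rho^{-3m^2/2}$, which is (4.4).

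**4.4. Case I.** Take $\chi=0$. For small parameters, (4.3) has a fixed point $(T,X,U)=(0,\bar X,\bar U)$, given by $\rho(1+\bar X)\bar U=1$ and $\rho\bar X\bar V=\beta$. Substitution shows that the line $T=0$, $X=\bar X$ is mapped to this point. The line $T=0$, $U=\bar U$ is contracted towards it by the factor $\theta$.

Lemma 3.4 therefore provides coordinates $(T,a,h)$, which we normalize by $\partial a/\partial X=1$ at the fixed point. For $\beta=0$ we have $X^+=\theta X$, and hence $a=X$.

For $l\ge1$ the $l$-th iterate has coordinates $(t\rho^l,a_0\theta^l,h_l)$. Here $a_0$ is holomorphic in $(t,\beta)$ and vanishes for $\beta=0$. At the first iterate $X-\bar X=(1+\theta-1/\rho)\beta$ to first order, so the linear part of $a_0$ is $-\theta\beta/\rho$. We may thus use $(t,a_0)$ as parameters. The Taylor coefficients of $F_k$ of degree at most $k$ remain $\lesssim\varepsilon_k$.

Let $H$ be the formal solution of $H(\rho T,\theta a)=g(T,a,H(T,a))$ from Lemma A.2. Let $f=\sum f_{ij}T^ia^j$ be the $U$-coordinate of the point $(T,a,H(T,a))$. The $f_{ij}$ are holomorphic in the parameters. As a series in $(t,a_0)$, the difference $h_l-H(t\rho^l,a_0\theta^l)$ has order at least one for $l=1$. Each step raises this order, because $g$ has no constant or linear terms. Consequently,
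$$\sigma_l=\sum_{i,j}f_{ij}\,t^ia_0^j\,(\rho\lambda_{ij})^l+(\text{terms of degree at least }l). \tag{4.8}$$

LEMMA 4.3. *One has $|f_{ij}|\le C^{i+j+1}L_{ij}$ on a fixed bidisc. Moreover, $f_{0j}=0$ for $j\ge1$, and $f_{ij}=U_{ij}$ whenever $a_0=0$.*

*Proof.* The bound is Lemma A.2. The invariant line $T=0$, $U=\bar U$ is a graph over $a$. By uniqueness of the formal solution it is the graph of $H(0,a)$, so $f(0,a)=\bar U$. If $a_0=0$ then $\beta=0$, and (4.3) gives
$$\rho(1+T+X)f(\rho T,\theta X)=1+(\theta T+\rho X)f(T,X).$$
Comparing coefficients yields (4.6). $\square$

Let $\Gamma'=\{\gamma_1<\dots<\gamma_k\}$ consist of the $k$ smallest numbers $1+i+j\alpha$ with $i\ge1$ and $j\ge0$. Counting lattice points gives $\gamma_l=\sqrt{2\alpha l}+O(1)$, so $\sum\gamma_l=E(k)+O(k)$. Take $m=\lceil\gamma_k\rceil=O(\sqrt k)$. By Lemma 4.2, $|w_l|\lesssim\varepsilon_k$ for $l\le m$.

Call $(i,j)$ *admissible* if $i+j\le m$, and $i\ge1$ or $j=0$. For such pairs put $y_{ij}=L_{ij}\sum_{l>m}w_l(\rho\lambda_{ij})^l$. By (4.8), Lemma 4.3 and Cauchy's estimates, the coefficient of $t^ia_0^j$ in $F_k$ gives
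$$\frac{|U_{ij}|}{L_{ij}}\,|y_{ij}|\le C^k\varepsilon_k+C^m\max\{|y_{i'j'}|:(i',j')\text{ admissible},\ j'<j\},$$
where an empty maximum is zero. Pairs with $j'=j$ and $i'<i$ do not contribute, because $f_{i'j}$ is independent of $t$ when $a_0=0$.

By Lemma A.1, $L_{ij}/|U_{ij}|\le C^m$ except for a bounded number of values of $j$, and for those it is at most $C^{m^2}$. Induction on $j$ gives $|y_{ij}|\le C^{k+m^2}\varepsilon_k$. Since $(\rho\lambda_{ij})^{m+1}\ge\theta^{(m+1)^2}$, it follows that $|R(\rho^\gamma)|\lesssim\varepsilon_k$ for all $\gamma\in\Gamma'$.

It remains to bound the denominators in (4.5). Each $\gamma\in\Gamma'$ has $O(m)$ other exponents within distance $\frac12$. If $q$ is the denominator of $\theta$, then the numbers $\rho^{\gamma'}$ are distinct integer multiples of $q^{-m}$. So these nearby exponents contribute a factor of at least $C^{-m^2}$. The remaining ones contribute at least $C^{-k}\rho^{\sum\gamma_l}$. This proves (4.4) in Case I.

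Thus (∗) is impossible in all three cases. As $\eta$ was arbitrary, we have the following result.

THEOREM 4.4. *Let $n\ge2$, and let $\theta\le1/(8n)$ be as in one of the Cases I–III. For any real weights $w_{kl}$ and any $\eta>0$ there is a problem (4.1), with a unique solution in Case III, such that the distance from $\sum_{l\le k}w_{kl}z^l$ to the primal-dual optimal set exceeds $\rho^{(1+\eta)E(k)}$ for infinitely many $k$.*

**5. Concluding remarks.** Theorems 3.6 and 4.4 determine both the order and the leading constant of the best exponent in Cases I–III. In particular, the update $\theta=1/(8n)$ allows only the order $k^{3/2}$, whereas a slightly smaller irrational update allows $k^2$. The reason is that in Case II the products $\rho^i\theta^j$ all belong to one geometric progression, so that far fewer of them have to be eliminated.

The proof of the upper bound in Case I works for every irrational $\alpha$, but we have proved its sharpness only for rational $\theta$. We have not determined the best rate for integer $\alpha$. Except in Theorem 3.7, the bounds are asymptotic for a fixed problem. Finally, the weights alternate in sign. The sum of their absolute values is bounded in $k$, but its limit is exponentially large in $1/\theta$. The results therefore concern exact arithmetic, and we make no claim of practical efficiency.

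**Appendix A. Two coefficient estimates.**

LEMMA A.1. *Let $\alpha$ not be an integer. There are constants $C$, $i_0$ and $j_0$ such that:*

(i) *$L_{i0}\le C^{i+1}|U_{i0}|$ for all $i$, and $L_{i1}\le C^{i+1}|U_{i1}|$ for $i\ge i_0$;*

(ii) *$L_{ij}\le C^{i+j}|U_{ij}|$ for $i\ge1$ and $j\ge j_0$;*

(iii) *if $\theta$ is rational, then $L_{ij}\le C^{(i+j)^2}|U_{ij}|$ for $i\ge1$ and $j\ge0$.*

*Proof.* By (4.6), $U_{ij}=\rho^{-1}(\theta/\rho)^i\,\Sigma_{ij}$, where
$$\Sigma_{ij}=\sum_{\text{paths}}\ \prod_{(i',j')}\big(\lambda_{i'j'}^{-1}-\theta^{-1}\big).$$
The sum is over the monotone lattice paths from $(0,0)$ to $(i,j)$, and the product is over their nodes other than $(0,0)$. Paths through $(0,1)$ contribute zero and are discarded. We write each factor as $\lambda^{-1}(1-\lambda/\theta)$. The product of the numbers $1-\lambda/\theta$ over the nodes with $i',j'\ge1$ lies between $c_0:=\prod_{l\ge1}(1-\rho^l)>0$ and $1$.

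(i) For $j=0$ there is one path, and $\prod_{l\ge1}(1-\rho^l/\theta)$ converges to a nonzero limit. This gives the first claim.

For $j=1$, the path through $(1,1)$ contributes at least $c_0L_{i1}$ in modulus. Write $(a;\rho)_l=\prod_{0\le l'<l}(1-a\rho^{l'})$. The ratio of $\Sigma_{i1}$ to that contribution is
$$\sum_{l=0}^{i-1}\frac{(\rho^2/\theta;\rho)_l}{(\rho;\rho)_l}\Big(\frac\theta\rho\Big)^l .$$
The $q$-binomial theorem [8] states that $\sum_{l\ge0} z^l(a;\rho)_l/(\rho;\rho)_l=(az;\rho)_\infty/(z;\rho)_\infty$ for $|z|<1$. So the ratio tends to $(\rho;\rho)_\infty/(\theta/\rho;\rho)_\infty>0$, which gives the second claim.

(ii) Let $Z_l$ be the sum of $\prod\lambda^{-1}$ over the paths that leave the horizontal axis at $(l,0)$. Move the $l-1$ steps between $(1,0)$ and $(l,0)$ to the end of such a path. This operation is injective and multiplies $\prod\lambda^{-1}$ by $(\rho/\theta)^{j(l-1)}$. Hence $Z_l\le(\theta/\rho)^{j(l-1)}Z_1$.

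On the horizontal axis $|1-\lambda/\theta|\le1/\theta$, and the factor $1-\rho/\theta$, common to all paths, has modulus at least one. Therefore, if $j$ is large enough,
$$|\Sigma_{ij}|\ge Z_1\Big(c_0-\sum_{l\ge1}\big(\theta^{-1}(\theta/\rho)^j\big)^l\Big)\ge\tfrac12c_0Z_1 .$$
The path through $(1,0)$ and $(1,j)$ shows that $Z_1\ge L_{ij}$.

(iii) Write $\theta=q'/q$ in lowest terms, and take a prime divisor of $q-q'$. At this prime $\theta$ has valuation zero and $\rho$ has some valuation $v>0$. So the factor at a node $(i',j')$ with $i'\ge1$ has valuation $-vi'$. The path through $(i,0)$ is then the only one of least valuation, and hence $\Sigma_{ij}\ne0$. Moreover, $\Sigma_{ij}$ is an integer multiple of $(q'(q-q'))^{-(i+j)^2}$. Since $L_{ij}\le\theta^{-(i+j)^2}$, the claim follows. $\square$

LEMMA A.2. *Let $g$ and $\varphi$ be bounded holomorphic functions of $(T,a,h)$ on a polydisc around $0$ in $\mathbf C^3$, and let $g$ have no terms of degree less than two. Then $H(\rho T,\theta a)=g(T,a,H(T,a))$ has a unique formal solution without constant term. The coefficient of $T^ia^j$ in $\varphi(T,a,H(T,a))$ has modulus at most $C^{i+j+1}L_{ij}$, where $C$ depends only on $\theta$, the polydisc and the bounds on $g$ and $\varphi$.*

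*Proof.* The equation expresses $\lambda_{ij}H_{ij}$ in terms of coefficients of lower degree, which proves existence and uniqueness.

Consider the complete graph with $i$ vertices labelled $1/\rho$ and $j$ vertices labelled $1/\theta$. Then $L_{ij}$ is the product, over all edges, of the larger of the two labels. Split the vertices into at least two nonempty groups, of types $(i_l,j_l)$. The edges between different groups contain a spanning tree. Assigning to each vertex other than the root the edge to its parent, we obtain
$$\prod_lL_{i_lj_l}\le L_{ij}\min(1,\lambda_{ij}/\theta). \tag{A.1}$$

Let $\bar g$ and $\bar\varphi$ be the majorant series given by Cauchy's estimates, with the terms of degree less than two removed from $\bar g$. By the implicit function theorem, $\bar H=\theta^{-1}\bar g(T,a,\bar H)$ has a holomorphic solution with $\bar H(0)=0$. Since $L_{10}=L_{01}=1$, induction on $i+j$ and (A.1) give $|H_{ij}|\le L_{ij}\bar H_{ij}$. Applying (A.1) again, the coefficient in question is at most $L_{ij}$ times the corresponding coefficient of the convergent series $\bar\varphi(T,a,\bar H)$. $\square$
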